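# Searching over the Penalty for IV-Post-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of an instrumental variables (IV) estimate can change with the penalty of its LASSO first stage. This paper asks how large a $t$-statistic a search over the penalty can produce when the selected instruments are refitted by least squares. One penalty parameter can generate exponentially many instrument sets, and existing simultaneous bounds grow with the number of instruments. We show that the cost of the search is governed by the condition number $\kappa$ of the dictionary. For every response, the refitted path has at most the metric entropy of a set of dimension $C\kappa^{3/2}\log^2(2\kappa)$, however many instruments are available or selected. Sparse eigenvalue bounds suffice. When standard errors along the path are comparable, the worst-case critical value with $p$ instruments is $\min\{p,\ \kappa\log(2+p/\kappa),\ \kappa^{3/2}\}^{1/2}$, up to a factor of order $\log(2\kappa)$. It is thus bounded under standard design conditions, grows like $\kappa^{3/4}$ when $p$ is unrestricted, and reaches the Scheffé order $\sqrt p$ once $\kappa$ is of order $p$.

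**Keywords:** Instrumental Variables, Post-LASSO, Specification Search, Simultaneous Inference

**JEL Codes:** C12, C26, C52

## 1 Introduction

A researcher who selects instruments with the LASSO can compute the IV estimate at many penalties before deciding which one to report. Ma, Navjeevan and Salahub (2026) show that this freedom matters. In the eminent-domain data of Belloni et al. (2012), moving along the penalty path changes whether the estimate is significant.

They respond with a rule for choosing the penalty of the IV-LASSO estimator. A reader, however, can rarely verify that a rule was followed. Moreover, the published estimate is often the post-LASSO one, as it is in that application. This estimator discards the LASSO coefficients and runs two-stage least squares on the selected instruments. How much significance can a search over the penalty then produce?

Existing tools give bounds that grow with the dimension. Protecting against every set of at most $k$ out of $p$ instruments, in the manner of Berk et al. (2013), gives a critical value of order $\sqrt{k\log(ep/k)}$. Counting only the sets on the path gives no general improvement on the Scheffé order $\sqrt p$, because a LASSO path can have exponentially many pieces (Mairal and Yu, 2012). The orthonormal case is easy, since the selected sets are then nested. With correlated instruments, variables leave and re-enter, and the refitted first stage jumps each time.

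This paper determines the worst-case cost of the search up to a logarithmic factor. Let $\kappa$ bound the condition number of the dictionary's Gram matrix, or a sparse version of it, and define

$$\mathcal D(\kappa,p):=\min\big\{p,\ \kappa\log(2+p/\kappa),\ \kappa^{3/2}\big\}.\tag{1.1}$$

When the standard errors along the path are within a constant factor of each other, the critical value is at most of order $\sqrt{\mathcal D}\,\log(2\kappa)$. For some dictionaries it is at least of order $\sqrt{\mathcal D}$.

Under bounded sparse eigenvalues, protection against any search over the penalty therefore costs only a constant factor. This requires no beta-min condition and no consistency of the first stage. At the other extreme, with $\kappa$ of order $p$, changing the penalty by less than one percent can produce a $t$-statistic of order $\sqrt p$ while the standard error changes by less than one percent. The dependence on the dictionary is caused by refitting and is absent for IV-LASSO itself.

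The upper bound starts from the fact that the refitted first stage is the derivative of a rescaled LASSO path. Bounds on the path do not ordinarily control its derivative, which may change on arbitrarily short intervals. We show that, seen from any one penalty, large changes occur at a limited number of distance scales. A long sequence of large changes must then contain a Cantor-like binary tree, and a variance calculation limits the depth of that tree. These two steps contribute the factors $\sqrt\kappa$ and $\kappa$ to the dimension $\kappa^{3/2}$. The lower bound shows that the factors do multiply. It builds a dictionary whose path runs through a counter with about $\kappa$ digits, each taking $e^{c\sqrt\kappa}$ values.

The closest work in purpose is Armstrong and Kolesár (2018), who adjust critical values for a search over kernel bandwidths. Their limiting process is fixed by the kernel, whereas the process here depends on the dictionary and the first stage. Bachoc et al. (2018) sharpen post-selection constants for regression coefficients under restricted isometry, and their bounds still grow with $p$. Bi et al. (2020) condition on the instruments chosen by a randomized LASSO at a fixed penalty. Belloni et al. (2012) and Belloni and Chernozhukov (2013) analyze refitting at a prescribed penalty. To our knowledge, no earlier bound for the whole refitted path of a general well-conditioned dictionary is free of the dimension.

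The proofs borrow several ideas. The link between refitting and extrapolating the LASSO path appears in Meinshausen (2007). The upper bound uses the modulus form of a complementarity problem (van Bokhoven, 1981) and the fact that bounded subsets of Hilbert space contain no deep separated trees (Enflo, 1972). The lower bound is in the tradition of the long paths of Mairal and Yu (2012) and Gärtner et al. (2012), but must also control the condition number and keep the refitted vectors far apart. It is organized as an electrical network, following Tellegen (1952) and Minty (1960).

Section 2 defines the search critical value, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

**Notation.** Write $[m]:=\{1,\dots,m\}$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product. Inequalities, absolute values and positive parts of vectors are coordinatewise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

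## 2 Model and Setup

We use the model of Ma et al. (2026), with one endogenous regressor and a fixed dictionary $Z\in\mathbb R^{n\times p}$:

$$y=x\beta+\varepsilon,\qquad x=\Pi+v.\tag{2.1}$$

**Assumption 1** (Gaussian Sampling). The vector $\Pi$ is nonrandom. The pairs $(\varepsilon_i,v_i)$ are i.i.d. centered normal with variances $\sigma_\varepsilon^2,\sigma_v^2>0$, covariance $\sigma_{\varepsilon v}$ and correlation $\rho\in(-1,1)$.

This assumption is used only to interpret the critical value below. Theorems 1–3 are deterministic statements about the LASSO path.

### 2.1 The Refitted Path and the IV Estimator

For a response $w\in\mathbb R^n$ and a penalty $\lambda>0$, let

$$\widehat\pi_\lambda(w)\in\arg\min_\pi\ \frac1{2n}\|w-Z\pi\|^2+\lambda\|\pi\|_1,\qquad \widehat\Pi_\lambda(w):=Z\widehat\pi_\lambda(w).$$

The selected instruments form the equicorrelation set

$$E_\lambda(w):=\big\{j\in[p]:|\langle Z_j,w-\widehat\Pi_\lambda(w)\rangle|=n\lambda\big\}.$$

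Let $P_E$ be the projection on the span of the columns in $E$. The refitted first stage and its direction are

$$\widetilde\Pi_\lambda(w):=P_{E_\lambda(w)}w,\qquad \theta_\lambda(w):=\widetilde\Pi_\lambda(w)/\|\widetilde\Pi_\lambda(w)\|.$$

The projection $P_{E_\lambda}$ is almost everywhere the Jacobian of the LASSO fit (Tibshirani and Taylor, 2012). Its trace is the effective dimension of Ma et al. (2026).

With $w=x$, the IV-post-LASSO estimator is $\widetilde\beta_\lambda:=\langle\widetilde\Pi_\lambda,y\rangle/\langle\widetilde\Pi_\lambda,x\rangle$. Its conventional standard error is $\sigma_\varepsilon/\|\widetilde\Pi_\lambda\|$, so its $t$-statistic at the true $\beta$ is

$$t_\lambda=\langle\varepsilon,\theta_\lambda(x)\rangle/\sigma_\varepsilon .$$

### 2.2 The Search Critical Value

Let $\Lambda$ be an interval of penalties. Penalties with an empty selected set are omitted from maxima and minima, and we assume that some penalty remains.

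For $g\sim N(0,\mathrm{Id}_n)$, define the *search critical value* and the ratio of extreme standard errors by

$$c_\alpha(w):=\text{the }(1-\alpha)\text{ quantile of }\max_{\lambda\in\Lambda}|\langle g,\theta_\lambda(w)\rangle|,\qquad \Gamma(w):=\frac{\max_{\Lambda}\|\widetilde\Pi_\lambda(w)\|}{\min_{\Lambda}\|\widetilde\Pi_\lambda(w)\|}.$$

**Proposition 1** (Role of the Search Critical Value). *Suppose Assumption 1 holds.*

*(i) Let $\xi:=x-(\sigma_{\varepsilon v}/\sigma_\varepsilon^2)\varepsilon$. Conditional on $\xi$, the event $\max_\Lambda|\langle\varepsilon,\theta_\lambda(\xi)\rangle|\le\sigma_\varepsilon c_\alpha(\xi)$ has probability $1-\alpha$.*

*(ii) Conditional on $x$, the event $\max_\Lambda|t_\lambda-\mathbb E[t_\lambda\mid x]|\le\sqrt{1-\rho^2}\,c_\alpha(x)$ has probability $1-\alpha$.*

*(iii) Let $Z^\top Z/n$ equal a fixed nonsingular matrix, and let $\Pi=Z\pi^0$. For Lebesgue-almost every $\pi^0$, as $n\to\infty$,*

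$$\mathbb P\big(\max_\Lambda|t_\lambda|\le c_\alpha(\Pi)\big)\to1-\alpha\qquad\text{and}\qquad c_\alpha(x)\to_p c_\alpha(\Pi).$$

Part (i) uses the conditioning device of Kleibergen (2002) and Moreira (2003). When the reduced-form covariance is known, $\xi$ is observed under the null. The resulting test is exact at every identification strength and is unaffected by a search over the penalty.

Parts (ii) and (iii) concern the conventional statistic. In each case the critical value can be simulated once the path is computed. The question is how large it can be.

## 3 Main Results

We state the design condition, bound the size of the refitted path (Theorem 1) and the critical value (Theorem 2), and show that the latter bound is sharp (Theorem 3).

### 3.1 Conditions on the Dictionary

Let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the minimum and maximum of $\|Z\delta\|^2/n$ over unit vectors $\delta$ with at most $m$ nonzero entries. Put $N_\kappa:=\lceil\exp(C_0\kappa^{3/2}\log^2(2\kappa))\rceil$, where $C_0$ is a sufficiently large absolute constant.

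**Assumption 2** (Sparse Condition Number). There are $k\ge1$ and $\kappa\ge1$ such that:

(i) $|E_\lambda(w)|\le k$ for all $\lambda\in\Lambda$;

(ii) $0<\phi_{\max}(m)\le\kappa\,\phi_{\min}(m)$ for $m=\min\{p,N_\kappa k\}$.

If $Z^\top Z$ has condition number $\kappa$, the assumption holds with $k=p$ for every $w$ and $\Lambda$. When $p\gg n$, part (ii) follows for large $n$ from bounded sparse eigenvalues of order $\ell_nk$ for some $\ell_n\to\infty$. This is the form of the condition in Belloni et al. (2014). Part (i) is observable.

### 3.2 The Size of the Refitted Path

**Theorem 1** (Entropy of the Refitted Path). *Suppose Assumption 2 holds. Let $H:=\max_\Lambda\|\widetilde\Pi_\lambda(w)\|$ and*

$$\nu:=\kappa\min\big\{\sqrt\kappa\,\log^2(2\kappa),\ \log(2\kappa p)\big\}.$$

*For every $\delta\in(0,1)$, the interval $\Lambda$ can be partitioned into at most $(2/\delta)^{C\nu}$ intervals, on each of which $\|\widetilde\Pi_\lambda(w)-\widetilde\Pi_{\lambda'}(w)\|\le\delta H$.*

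The number of selected sets may be exponential in $k$. The number of materially different refitted first stages is nevertheless bounded by a function of $\kappa$ alone.

**Theorem 2** (Upper Bound). *Suppose Assumption 2 holds. For every $\alpha\in(0,1)$,*

$$c_\alpha(w)\le C\sqrt{\mathcal D(\kappa,p)\log(2\Gamma(w))}\ \log(2\kappa)+\sqrt{2\log(1/\alpha)}.$$

In particular, $c_\alpha$ is bounded along any sequence of designs with bounded $\kappa$ and $\Gamma$. The restriction to the path is essential. A search over all subsets of $k$ equally strong orthonormal instruments has a critical value of order $\sqrt k$.

### 3.3 Sharpness

**Theorem 3** (Lower Bound). *For every $\kappa\ge1$ and $p\ge1$ there exist*

- *a $p\times p$ matrix $\Sigma$ with unit diagonal and condition number at most $\kappa$,*
- *an interval $\Lambda$ whose endpoints have ratio at most $1.01$, and*
- *a nonempty open set of vectors $\pi^0$,*

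*such that, whenever $Z^\top Z/n=\Sigma$ and $\Pi=Z\pi^0$,*

$$\Gamma(\Pi)\le1.01\qquad\text{and}\qquad c_\alpha(\Pi)\ge c\sqrt{\mathcal D(\kappa,p)}\quad\text{for all }\alpha\le1/2.$$

By Proposition 1(iii), this is a lower bound for the conventional $t$-statistic at every level of endogeneity. In these designs the test at almost every fixed penalty has correct asymptotic size, so the distortion is due to the search.

Up to the factor $\log(2\kappa)$, Theorems 2 and 3 give three regimes.

| Number of instruments | Worst-case critical value |
|---|---|
| $p\le\kappa$ | $\sqrt p$ |
| $\kappa\le p\le\kappa e^{\sqrt\kappa}$ | $\sqrt{\kappa\log(2+p/\kappa)}$ |
| $p\ge\kappa e^{\sqrt\kappa}$ | $\kappa^{3/4}$ |

### 3.4 The Role of Refitting

For comparison, let $\widehat c_\alpha(w)$ be the search critical value for the directions $\widehat\Pi_\lambda/\|\widehat\Pi_\lambda\|$. Let $\widehat\Gamma(w)$ be the ratio of the extreme IV-LASSO standard errors $\sigma_\varepsilon\|\widehat\Pi_\lambda\|/\langle w,\widehat\Pi_\lambda\rangle$.

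**Proposition 2** (No Refitting). *For every dictionary and response,*

$$\widehat c_\alpha(w)\le C\sqrt{\log(2+\log\widehat\Gamma(w))}+\sqrt{2\log(1/\alpha)}.$$

This benchmark is elementary. The IV-LASSO weights minimize variance subject to an $\ell_1$ budget, so they satisfy an inequality of the Hausman (1978) type. It shows that the growth in Theorem 3 is due to refitting alone.

### 3.5 Sample Splitting and Non-Gaussian Errors

Theorem 2 does not control the conditional bias $\mathbb E[t_\lambda\mid x]$ in Proposition 1(ii), and no function of $\kappa$ can. Take $k$ orthonormal instruments whose coefficients all equal $\lambda$. The LASSO selects those with positive first-stage noise, and for large $n$ and $k$ the bias is about $\rho\sqrt{k/\pi}$. This bias is present at a fixed penalty. Proposition 1(i) removes it, and so does sample splitting.

**Corollary 1** (Split-Sample Search). *Suppose $(Z,x)$ satisfies Assumption 2, and let $\widetilde\pi_\lambda$ be the refitted coefficients. Consider an independent second sample whose dictionary $Z^*$ has sparse eigenvalues of order $\min\{p,2k\}$ in $[\phi_{\min}(m),\phi_{\max}(m)]$. Suppose its structural errors $\varepsilon_i^*$ are independent, centered and sub-Gaussian with parameter $\sigma$. Conditional on $x$, with probability at least $1-\alpha$,*

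$$\max_{\lambda\in\Lambda}\frac{|\langle\varepsilon^*,Z^*\widetilde\pi_\lambda\rangle|}{\sigma\|Z^*\widetilde\pi_\lambda\|}\le C\sqrt{\mathcal D(\kappa,p)\log(2\kappa\Gamma(x))}\,\log(2\kappa)+C\sqrt{\log(2/\alpha)}.$$

The corollary allows heteroskedastic errors and a discrete endogenous variable.

## 4 Conclusion

After refitting, the cost of searching over the LASSO penalty depends on the collinearity of the dictionary. It is bounded for well-conditioned dictionaries of any size, and its worst-case growth is $\kappa^{3/4}$ up to a logarithm.

A factor $\log(2\kappa)$ still separates the two bounds. The constants in Theorem 2 are too large for direct use, so $c_\alpha$ should be simulated in applications. Finally, the paths in Theorem 3 have very short pieces, and the limit in Proposition 1(iii) may be reached only in extremely large samples.

## Appendix A: Proofs of the Upper Bounds

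Notation introduced in the appendices is local to them.

### A.1 A One-Sided Problem

Let $K\ge2$, let $G$ be a symmetric $q\times q$ matrix with eigenvalues in $[1/K,K]$, and let $b,e\in\mathbb R^q$. For each *time* $\tau\in\mathbb R$ there is a unique $\pi=\pi(\tau)$ with

$$\pi\ge0,\qquad s:=G\pi+b-\tau e\ge0,\qquad\langle\pi,s\rangle=0,\tag{A.1}$$

since these are the optimality conditions of a strictly convex quadratic program. Put $S(\tau):=\{l:s_l(\tau)=0\}$.

The *companion* of a vector $a$ is $r:=Ga-e$. A *chord* is a difference quotient of $\pi(\cdot)$, and its companion is the same difference quotient of $s(\cdot)$. The *tangent* at $\tau$ is the vector supported on $S(\tau)$ whose companion vanishes on $S(\tau)$.

With $\|a\|_G^2:=\langle a,Ga\rangle$,

$$\max\{\|a\|,\|Ga\|\}\le\sqrt K\,\|a\|_G.\tag{A.2}$$

**Lemma A.1** (Counting Large Changes). *Let $\tau_1<\dots<\tau_N$ have tangents $a_1,\dots,a_N$. Suppose these tangents, and all chords between these times, lie in a set of $G$-diameter at most $D$, where $D>0$. If $\|a_{i+1}-a_i\|_G\ge D/8$ for all $i$, then*

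$$\log N\le CK^2\min\{K\log^2K,\ \log(qK)\}.$$

*Proof.* Rescaling time and $e$, take $D=1$. We use the following fact twice.

> (F) If $\psi$ is a continuous, coordinatewise nondecreasing curve on a compact interval, and its total increment has norm at most $A$, then the interval can be cut into $\lceil A^2/\eta^2\rceil$ intervals on each of which $\psi$ has diameter at most $\eta$.

To see this, let $T_-$ be the left endpoint. For $T<T'$,

$$\|\psi(T')-\psi(T)\|^2\le\|\psi(T')-\psi(T_-)\|^2-\|\psi(T)-\psi(T_-)\|^2 .$$

**Step 1: Chords from one base point.** Let $d:=\pi-s$, so that $|d|=\pi+s$. Then (A.1) becomes

$$d=M|d|+b_0+\tau e_0,\qquad M:=(\mathrm{Id}+G)^{-1}(\mathrm{Id}-G),\qquad e_0:=2(\mathrm{Id}+G)^{-1}e,$$

for a constant vector $b_0$. Here $\|M\|\le1-1/K$.

Represent a chord or tangent $a$ by $z:=a+r$. Then $a-r=e_0+Mz$. Differences satisfy $\Delta z=(\mathrm{Id}+G)\Delta a$, so

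$$2\|\Delta a\|_G\le\|\Delta z\|\le2\sqrt K\|\Delta a\|_G.\tag{A.3}$$

Fix one of the given times as a base point $\tau_0$. Let $T_-$ and $T_+$ be the smallest and largest distances to the given times on its right. For $T\in[T_-,T_+]$, let $z(T)$ represent the chord from $\tau_0$ to $\tau_0+T$. It is the fixed point of

$$\Phi_T(z):=\varphi_T(e_0+Mz),\qquad\varphi_T(u):=\frac{|d(\tau_0)+Tu|-|d(\tau_0)|}{T}.$$

The map $\Phi_T$ is a contraction with factor $1-1/K$. By convexity of the absolute value, it is coordinatewise nondecreasing in $T$.

Put $\epsilon:=1/(40K)$. We claim that $[T_-,T_+]$ can be cut into at most

$$L_0:=\big\lceil\min\{\exp(CK\log^2K),\ CqK^7\}\big\rceil\tag{A.4}$$

intervals, called *cells*, on each of which $z(\cdot)$ has diameter at most $\epsilon$.

Let $z_0:=z(T_-)$. By (A.3), $\|z(T_+)-z_0\|\le2\sqrt K$, so $\|\Phi_{T_+}(z_0)-z_0\|\le4\sqrt K$. Monotonicity gives the same bound for $\|\Phi_T(z_0)-z_0\|$. Contraction then gives

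$$\|z(T)-z_0\|\le A:=4K^{3/2}\qquad\text{for all }T\in[T_-,T_+].$$

For the first bound in (A.4), suppose $\|z(T)-u\|\le\gamma\le A$ on some subinterval. Then $\|u-z_0\|\le2A$, so $T\mapsto\Phi_T(u)$ has total increment at most $5A$. Apply (F) with $\eta=\epsilon/(4K)$. On a resulting piece containing $T^*$,

$$\|z(T)-\Phi_{T^*}(u)\|\le(1-1/K)\gamma+\eta\le A.$$

Starting from $u=z_0$ and $\gamma=A$, the radius falls below $\epsilon/2$ after $CK\log K$ rounds. Each round multiplies the number of pieces by at most $K^C$. This proves the first bound.

For the second bound, let $\sigma$ be a diagonal sign matrix with $\sigma d(\tau_0)=|d(\tau_0)|$. Then

$$\varphi_T(u)=\sigma u+2\big(-\sigma u-|d(\tau_0)|/T\big)_+ ,$$

so the increments of $\varphi_T(u)$ in $T$ are nondecreasing in $-\sigma u$. Put $u^*:=e_0+Mz_0-A\sigma\mathbf 1$. Then $-\sigma u^*\ge-\sigma(e_0+Mz(T))$ for all $T$. Hence, for $T<T'$,

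$$\|z(T')-z(T)\|\le K\|\Phi_{T'}(z(T))-\Phi_T(z(T))\|\le K\|\varphi_{T'}(u^*)-\varphi_T(u^*)\|.$$

The curve $\varphi_T(u^*)$ has total increment at most $3A\sqrt q$. Applying (F) with $\eta=\epsilon/K$ completes the proof of (A.4).

**Step 2: The times occupy few scales.** Suppose $\tau_i=\tau_0+T$, with $T$ and $2T$ in the same cell. Let $z_i$ represent $a_i$. Put $z:=z(T)$ and $z':=2z(2T)-z(T)$, so that $z'$ represents the chord from $\tau_i$ to $\tau_i+T$.

Let $\sigma$ now equal $+1$ on $S(\tau_i)$ and $-1$ elsewhere, and define $\Psi(u):=\sigma(e_0+Mu)$. Then $z_i=\Psi(z_i)$. Since $\sigma d(\tau_i)=|d(\tau_i)|$, convexity gives $z\le\Psi(z)$ and $\Psi(z')\le z'$. Thus

$$0\le\Psi(z)-z\le(z'-z)+\Psi(z)-\Psi(z').$$

It follows that

$$\|z_i-z\|\le K\|\Psi(z)-z\|\le2K\|z'-z\|\le4K\epsilon .$$

If two times in one cell had this property, two consecutive times would. By (A.3), their tangents would be within $9K\epsilon/2<1/8$ of each other, contrary to assumption. So all but at most one of the distances in a cell exceed half of its right endpoint.

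The distances from $\tau_0$ to the times on its right are therefore covered by $2L_0$ intervals of the form $[t,2t]$. Reversing time gives the same conclusion on the left.

Call a set $B$ of consecutive given times a *block*, and write $|B|:=\max B-\min B$. Put $R:=\lceil2^{15}K\rceil$ and $P:=2L_0R$. Cutting each $[t,2t]$ into $R$ equal parts yields:

> (S) The times on either side of any base point $\tau_0$ are covered by $P$ blocks $B$ with $R|B|\le\operatorname{dist}(B,\tau_0)$.

**Step 3: A binary tree.** Suppose $N\ge2+4P^2(4P)^h$ for an integer $h\ge1$. Apply (S) at $\tau_1$ and then at $\tau_N$. This gives a root block $B_0$ with at least $4(4P)^h$ elements, at distance at least $R|B_0|$ from both $\tau_1$ and $\tau_N$.

Given a block with at least four elements, apply (S) at its median and keep the most populous sub-block on each side. These children $B<B'$ each contain at least a fraction $1/(4P)$ of the parent, and

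$$R\max\{|B|,|B'|\}\le\operatorname{dist}(B,B').\tag{A.5}$$

Iterating gives a complete binary tree of depth $h$. Mark two consecutive times in every leaf. For a node $B$, let $\bar a_B$ and $\bar r_B$ be the averages of the tangents and companions over its marked times.

**Step 4: A bound on the coordinates that change.** Let $F$ be the set of coordinates that belong to $S(\tau)$ for some but not all $\tau\in B_0$. We claim that every tangent or chord in the statement of the lemma satisfies

$$\|a_F\|\le4\sqrt K,\qquad\|r_F\|\le4\sqrt K.\tag{A.6}$$

Let $\gamma$ be the largest value of $\|a_F\|$. Let $\omega$ be the sum of the absolute increments of $\pi$ between consecutive times of $B_0$, so that $\|\omega_F\|\le\gamma|B_0|$.

Fix $\tau_*\in B_0$. For $l\in F$, the coordinate $\pi_l$ vanishes somewhere in $B_0$, so $\pi_l(\tau_*)\le\omega_l$. Let $a^-$ be the chord from $\tau_1$ to $\tau_*$, and $a^+$ the chord from $\tau_*$ to $\tau_N$. Since $\pi\ge0$,

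$$a^-_l\le\frac{\omega_l}{R|B_0|},\qquad a^+_l\ge-\frac{\omega_l}{R|B_0|},\qquad\text{and so}\qquad|a_l^+|\le|a_l^+-a_l^-|+\frac{\omega_l}{R|B_0|}.$$

By (A.2), $\|a^+_F\|\le\sqrt K+\gamma/R$, and therefore $\gamma\le2\sqrt K+\gamma/R$. This proves the first half of (A.6). The second half follows with $s$ in place of $\pi$.

**Step 5: Siblings have different means.** Let $B<B'$ be siblings. Let $a$ be the chord from $\max B$ to $\min B'$, with companion $r$. Complementarity gives $\langle a,r\rangle\le0$ and $\langle a_i,r_i\rangle=0$. Hence

$$\|a_i-a\|_G^2=\langle a_i-a,r_i-r\rangle\le-\langle a_i,r\rangle-\langle r_i,a\rangle .$$

The marked tangents in $B$ come in pairs at distance at least $1/8$. Averaging over them gives

$$2^{-8}\le-\langle\bar a_B,r\rangle-\langle\bar r_B,a\rangle.\tag{A.7}$$

Only coordinates in $F$ contribute to these inner products.

Consider $\langle\bar a_B,r\rangle$. Let $F_1\subseteq F$ contain the coordinates where both $\bar a_B$ and $\bar a_{B'}$ are nonzero. For $l\in F_1$, the slack $s_l$ vanishes somewhere in $B$ and somewhere in $B'$. Bounding it by its absolute increments, as in Step 4, gives

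$$\|r_{F_1}\|\le\frac{4\sqrt K\,(|B|+|B'|)}{\operatorname{dist}(B,B')}\le\frac{8\sqrt K}{R}.$$

So $F_1$ contributes at most $32K/R$. Off $F_1$ we have $|\bar a_B|\le|\bar a_B-\bar a_{B'}|$. By (A.2) and (A.6), the remaining coordinates contribute at most $4K\|\bar a_B-\bar a_{B'}\|_G$.

The term $\langle\bar r_B,a\rangle$ obeys the same bounds, with $\pi$ and $s$ exchanged. Thus (A.7) gives

$$2^{-8}\le8K\|\bar a_B-\bar a_{B'}\|_G+64K/R,\qquad\text{so}\qquad\|\bar a_B-\bar a_{B'}\|_G\ge2^{-12}/K .$$

**Step 6: Conclusion.** The tangent at a uniformly chosen marked time has variance at most one in the $G$-norm. The node means along its branch form a martingale. By Step 5, each level contributes at least $2^{-26}/K^2$ to the variance. Hence $h\le2^{26}K^2$, and $\log N\le CK^2\log(4P)$. Together with (A.4), this proves the lemma. ∎

### A.2 Proof of Theorem 1

Put $X:=Z/\sqrt n$, $\bar w:=w/\sqrt n$, $\Sigma:=X^\top X$ and $\phi:=\phi_{\min}(m)$. For $\tau=1/\lambda$, define

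$$u(\tau):=\tau\widehat\pi_\lambda(w),\qquad\zeta(\tau):=X^\top(\tau\bar w-Xu(\tau)).$$

The LASSO optimality conditions say that $\zeta(\tau)$ is a subgradient of $\|\cdot\|_1$ at $u(\tau)$. By Assumption 2 and nonexpansiveness of the LASSO fit, $u(\cdot)$ is unique and continuous on the range considered.

**Reduction to (A.1).** Set

$$\pi:=\begin{pmatrix}u_+\\(-u)_+\end{pmatrix},\quad G:=\begin{pmatrix}\Sigma&\phi\,\mathrm{Id}-\Sigma\\ \phi\,\mathrm{Id}-\Sigma&\Sigma\end{pmatrix},\quad b:=\mathbf 1,\quad e:=\begin{pmatrix}X^\top\bar w\\-X^\top\bar w\end{pmatrix}.$$

Then $s=(\mathbf 1-\zeta+\phi(-u)_+,\ \mathbf 1+\zeta+\phi u_+)$. So (A.1) holds, and $S(\tau)$ is the signed equicorrelation set.

Let $\widetilde\pi$ be the least-squares coefficients on $E_\lambda$. By the normal equations, the tangent $a=(a^{(1)},a^{(2)})$ is

$$a^{(1)}_l=\widetilde\pi_l1\{\zeta_l=1\},\qquad a^{(2)}_l=-\widetilde\pi_l1\{\zeta_l=-1\}.$$

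In particular, $X(a^{(1)}-a^{(2)})=\widetilde\Pi_\lambda/\sqrt n$.

Convex combinations preserve the optimality conditions for a given signed set. Each such set therefore occupies an interval of times, possibly a point, on which $\pi$ is affine with slope equal to the tangent. There are finitely many such intervals, and every chord is an average of tangents.

Define the norm

$$\|a\|_*^2:=\|X(a^{(1)}-a^{(2)})\|^2+\phi\|a\|^2=\langle a,Ga\rangle+\phi\|a^{(1)}-a^{(2)}\|^2 .$$

Restrict the dictionary to any $m$ or fewer columns. The restricted $G$ acts as $\phi\,\mathrm{Id}$ on vectors $(u,u)$ and as $2\Sigma-\phi\,\mathrm{Id}$ on vectors $(u,-u)$. Its eigenvalues thus lie in $[\phi,2\kappa\phi]$, and

$$\|a\|_G\le\|a\|_*\le\sqrt3\,\|a\|_G .$$

After multiplying $(G,b,e)$ by a constant, the restricted problem has the form of Section A.1 with $K=2\sqrt\kappa$ and $q\le2p$.

**Halving the diameter.** Take an interval of times whose tangents have $*$-diameter $D>0$. Scan its pieces from left to right, using the first tangent as an anchor. Start a new subinterval, with a new anchor, whenever a tangent is more than $D/4$ from the current anchor. Each subinterval then has diameter at most $D/2$.

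Let $N_0\le e^{C\nu}$ be the largest $N$ that Lemma A.1 permits for $K=2\sqrt\kappa$ and $q=2p$. The constant $C_0$ is chosen so that $N_0+1\le N_\kappa$.

Suppose there were $N_0+1$ anchors. Restrict the dictionary to the union of their selected sets, which has at most $m$ columns. This preserves the solutions and tangents at the anchor times. Those tangents and their chords have $G$-diameter at most $D$, and consecutive tangents are more than $D/(4\sqrt3)>D/8$ apart. This contradicts Lemma A.1.

Every interval therefore splits into at most $N_0$ intervals of half the diameter. Each tangent has $\|a\|_*^2\le2\|\widetilde\Pi_\lambda\|^2/n$, so the initial diameter is at most $3H/\sqrt n$. Repeating the split $\lceil\log_2(3/\delta)\rceil$ times proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\Theta$ be a set of unit vectors with covering numbers $N(\delta)$. By Dudley's inequality and Gaussian concentration (Vershynin, 2018, Chapters 5 and 8), with probability at least $1-\alpha$,

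$$\sup_{\theta\in\Theta}|\langle g,\theta\rangle|\le C\int_0^1\sqrt{\log(2N(\delta))}\,d\delta+\sqrt{2\log(1/\alpha)}.\tag{A.8}$$

For independent centered sub-Gaussian coordinates with parameter one, the same bound holds with last term $C\sqrt{\log(2/\alpha)}$.

We have $\|\theta_\lambda-\theta_{\lambda'}\|\le2\Gamma\|\widetilde\Pi_\lambda-\widetilde\Pi_{\lambda'}\|/H$. Theorem 1 and the volumetric bound $N(\delta)\le(3/\delta)^p$ therefore give

$$\log N(\delta)\le C\min\{p,\nu\}\log(4\Gamma/\delta).$$

Since $\log(2\kappa p)\le C\log(2+p/\kappa)\log(2\kappa)$, we have $\min\{p,\nu\}\le C\mathcal D(\kappa,p)\log^2(2\kappa)$. Theorem 2 follows from (A.8).

For Corollary 1, the prediction norms in the two samples agree on $2k$-sparse vectors up to a factor $\sqrt\kappa$. The same covering bound thus holds in the second sample with $\kappa\Gamma$ in place of $\Gamma$. Apply the sub-Gaussian form of (A.8). ∎

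## Appendix B: Proof of the Lower Bound

We build one digit of a counter, connect many digits into an instance of (A.1), and embed that instance in a LASSO path.

Fix $K\ge K_0$, where $K_0$ is a large absolute constant. Fix also an integer $1\le\ell\le K/4$, and put $L:=2^\ell$.

A *law* is a continuous piecewise linear function $f:\mathbb R\to\mathbb R$ with one kink and slopes $1/K$ (*flat*) and $K$ (*steep*), in either order. We think of $V=f(I)$ as the voltage produced by a current $I$. The inverse of a law is a law, with flat and steep exchanged. Below, $\delta_{tt'}$ is the Kronecker delta.

### B.1 One Digit

**Lemma B.1** (A Digit with $L$ Values). *There are $q_0\le CL^2$ laws $f_l$, distinct numbers $T_t$, and vectors $I_t,V_t,J_t,U_t\in\mathbb R^{q_0}$, $t\in[L]$, with the following properties.*

*(a) $V_{t,l}=f_l(I_{t,l})$, and no $I_{t,l}$ is at a kink.*

*(b) For all $t,t'$,*

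$$\langle I_t,V_{t'}\rangle=T_tT_{t'},\qquad\langle J_t,V_{t'}\rangle=T_{t'},\qquad\langle I_t,U_{t'}\rangle=T_t,\qquad\langle J_t,U_{t'}\rangle=0 .$$

*(c) With $R_t:=\operatorname{diag}(f_l'(I_{t,l}))$, we have $\langle J_t,R_tJ_t\rangle=\langle U_t,R_t^{-1}U_t\rangle=90/K^2$.*

*Proof.* Let $T_t:=M^t$ and $\gamma:=10^{-1/2}$. Limits are taken as $M\to\infty$, with $K$ and $L$ fixed. Every law passes through the origin and has its kink at a positive argument.

We add five groups of coordinates and track the matrix $P_{tt'}:=\langle I_t,V_{t'}\rangle/(T_tT_{t'})$. The vectors $J_t$ and $U_t$ are zero where not specified.

*Group 1.* Use $2L$ coordinates whose laws are flat up to $I=1$ and steep afterwards. Take $L$ nonconstant rows of the Sylvester–Hadamard matrix of order $2L$, and let $\chi_t\in\{0,1\}^{2L}$ indicate their positive entries. Each has $L$ ones, and $\langle\chi_t,\chi_{t'}\rangle=(1+\delta_{tt'})L/2$. Put

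$$V_t=T_t\gamma\sqrt{K/(2L)}\,\chi_t,\qquad J_t=\frac{4(\mathbf 1-\chi_t)}{\gamma\sqrt{2LK}} .$$

This group contributes $\gamma^2(1+\delta_{tt'})/4+o(1)$ to $P_{tt'}$, and exactly $(1-\delta_{tt'})T_{t'}$ to $\langle J_t,V_{t'}\rangle$.

*Group 2.* Use $L$ coordinates, with standard basis vectors $\mathbf e_t$. Put

$$V_t=T_t\gamma\sqrt K\,\mathbf e_t,\qquad J_t=\mathbf e_t/(\gamma\sqrt K).$$

The $t$-th law is steep up to voltage $T_t\gamma\sqrt K-1$ and flat afterwards. This group contributes $\gamma^2\delta_{tt'}+o(1)$ to $P_{tt'}$, and exactly $\delta_{tt'}T_{t'}$ to $\langle J_t,V_{t'}\rangle$.

At this point $\langle J_t,V_{t'}\rangle=T_{t'}$. The vector $J_t$ is supported on coordinates that are flat in state $t$, and $\|J_t\|^2=9/(\gamma^2K)=90/K$.

*Group 3.* Copy Groups 1 and 2, inverting the laws and exchanging currents and voltages. Let $U_t$ be the copy of $J_t$. This gives (c) and the last three identities in (b). Groups 1–3 together contribute

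$$\tfrac1{20}+\tfrac14\delta_{tt'}+o(1)\quad\text{to }P_{tt'}.$$

*Group 4.* This group offsets the excess on the diagonal. Put

$$\vartheta:=\frac{2K}{K^2+1},\qquad\omega_j:=\frac{19}{20}\,\frac{(1-\vartheta)^{j-1}}{1+K^{-2}} .$$

Use one coordinate for each dyadic interval $W\subset[L]$ of depth $j\in[\ell]$, and let $\bar W$ be its sibling. On this coordinate set

$$I_t=\begin{cases}T_t\sqrt{\omega_j}&t\in W,\\ T_t\sqrt{\omega_j}/K&t\in\bar W,\\ 0&\text{otherwise.}\end{cases}$$

Place the kink at $M^{t^*+1/2}$, where $t^*$ is the last index of the earlier of $W$ and $\bar W$. Order the slopes so that the coordinate is flat on $W$ and steep on $\bar W$. Then $V_t/T_t$ tends to $\sqrt{\omega_j}/K$ on $W$ and to $\sqrt{\omega_j}$ on $\bar W$.

If $t$ and $t'$ first separate at depth $j$, the limiting contribution of this group to $P_{tt'}$ is

$$(1+K^{-2})\omega_j+\frac2K\sum_{j'<j}\omega_{j'}=\frac{19}{20}.$$

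If $t=t'$, it is $\frac{19}{20}\{1-(1-\vartheta)^\ell\}$.

Since $(1-\vartheta)^\ell\ge1-2\ell/K\ge1/2$, Groups 1–4 give

$$\mathbf 1\mathbf 1^\top-P\to\mu\,\mathrm{Id},\qquad\mu\ge\tfrac{19}{40}-\tfrac14>0.$$

*Group 5.* It remains to make $P=\mathbf 1\mathbf 1^\top$ exactly. For each ordered pair with $\Delta:=P_{t't}-P_{tt'}>0$, add a coordinate with the law of Group 1 and

$$I_t=1+T_t\sqrt\Delta,\qquad I_{t'}=-\frac{T_{t'}\sqrt\Delta}{K-1/K},$$

with zero current in all other states. This adds exactly $\Delta$ to $P_{tt'}-P_{t't}$ and leaves every other such difference unchanged. Since $\Delta\to0$, it changes $P$ by $o(1)$.

For large $M$, the matrix $\mathbf 1\mathbf 1^\top-P$ is now symmetric and positive definite. Write it as $\sum_{j\le L}\xi_j\xi_j^\top$. Add $L$ coordinates with currents $T_t\sqrt K\,\xi_{j,t}$ and laws that are flat on a neighborhood of these values and of zero. Then $P=\mathbf 1\mathbf 1^\top$. ∎

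The identities in (b) allow us to attach an input port $(i,u)$ and an output port $(i_+,u_+)$ to the digit. Define

$$\mathcal L:=\operatorname{span}\{(I_t,T_t,0),\ (J_t,1,1):t\in[L]\},$$

$$\mathcal M:=\{(V,u,u_+):\ \langle I,V\rangle=iu-i_+u_+\text{ for all }(I,i,i_+)\in\mathcal L\}.$$

By (b), $\mathcal M$ contains every $(V_t,T_t,0)$ and $(U_t,1,1)$.

A *response at $t$* is a pair $(I,i,i_+)\in\mathcal L$, $(V,u,u_+)\in\mathcal M$ with $V=R_tI$. The next lemma shows that, in each of its $L$ states, the digit passes small signals almost unchanged.

**Lemma B.2** (Transmission). *For each $t$ and each $(i_+,u_+)$ there is a response at $t$, linear in $(i_+,u_+)$, with*

$$|i-i_+|+|u-u_+|\le CK^{-2}(|i_+|+|u_+|).$$

*Proof.* Every element of $\mathcal L$ satisfies $i-i_+=\langle I,U_t\rangle$. Let $\mathcal L_0:=\{I:(I,\langle I,U_t\rangle,0)\in\mathcal L\}$. These triples and $(J_t,1,1)$ span $\mathcal L$.

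Given $(i_+,u)$, let $I$ minimize $\frac12\langle I,R_tI\rangle-u\langle I,U_t\rangle$ over $i_+J_t+\mathcal L_0$. Put

$$V:=R_tI,\qquad i:=i_++\langle I,U_t\rangle,\qquad u_+:=u-\langle J_t,V\rangle .$$

The first-order condition shows that this is a response.

Let $\mathcal E:=\langle I,V\rangle=(i-i_+)u+i_+(u-u_+)$. By Lemma B.1(c) and Cauchy–Schwarz, both $|i-i_+|$ and $|u-u_+|$ are at most $\sqrt{90\mathcal E}/K$. Hence $\sqrt{\mathcal E}\le\sqrt{90}(|i_+|+|u|)/K$, and both differences are at most $90K^{-2}(|i_+|+|u|)$.

For $K\ge K_0$, the linear map $(i_+,u)\mapsto(i_+,u_+)$ is therefore invertible and close to the identity. The claim follows. ∎

### B.2 The Counter

**Lemma B.3** (Many Separated Tangents). *There is an instance of (A.1) with $q\le CK^2L^2$ and $e=G^{1/2}h$, where $\|h\|\le1$, with the following property. There are at least $\exp(cK^2\ell)$ times at which $\pi+s>0$ and whose tangents are pairwise at $G$-distance at least $c$.*

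*Proof.* Take $m:=\lfloor c_0K^2\rfloor$ digits, with $c_0$ so small that $(1+CK^{-2})^m\le1.1$ for the constant in Lemma B.2. Digit $j$ has input $(i_j,u_j)$, output $(i_{j+1},u_{j+1})$, and rescaled laws $\eta^jf_l(\cdot/\eta^j)$ for a small $\eta>0$.

**States and velocities.** Fix a word $(t_1,\dots,t_m)\in[L]^m$. Define its *state* backwards from $(i_{m+1},u_{m+1})=(0,0)$. Digit $j$ carries $\eta^j(I_{t_j},T_{t_j},0)$ and $\eta^j(V_{t_j},T_{t_j},0)$, plus the response at $t_j$ to $(i_{j+1},u_{j+1})$.

By induction, that response is $O(\eta^{j+1})$. For small $\eta$ it moves no coordinate to or past its kink. So all laws hold exactly, and digit $j$ has slopes $R_{t_j}$.

Define the *velocity* of the word backwards from $(i_{m+1},u_{m+1})=(1,0)$, using only the responses. Lemma B.2 gives $|i_j-1|+|u_j|\le0.1$ for every $j$. Divide the velocity by $i_1+u_1$. After this normalization,

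$$(i_j-u_j)^2\ge2/3\qquad\text{for every }j.\tag{B.1}$$

Add a coordinate, numbered $0$, with current $\sqrt K\,i_1$ and voltage $i_1/\sqrt K$. Give it a law that is flat at all states. Put $\tau:=i_1+u_1$, so that velocities have $\tau=1$.

Take the stacked currents $I$ of any state or velocity, and the stacked voltages $\widetilde V$ of any state or velocity. The identities defining $\mathcal M$ telescope, and $\widetilde u_{m+1}=0$. Hence

$$\langle I,\widetilde V\rangle=i_1\widetilde\tau=\widetilde\tau\,\langle I,\mathbf e_0\rangle/\sqrt K .$$

Let $Q$ be the projection on the span of all these current vectors, and put $h:=Q\mathbf e_0$. Every state and velocity satisfies

$$(\mathrm{Id}-Q)I=0,\qquad QV=\tau h/\sqrt K.\tag{B.2}$$

**Conversion to (A.1).** By negating both the current and the voltage of a coordinate where necessary, assume that every law is steep below its kink and flat above it. Let $(I^\circ,V^\circ)$ collect the kinks. Each state can be written as

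$$I=I^\circ+\pi-s/K,\qquad V=V^\circ+\pi/K-s,\tag{B.3}$$

with $\pi,s\ge0$, $\langle\pi,s\rangle=0$ and $\pi+s>0$. Substituting in (B.2) gives $s=G\pi+b-\tau e$ for a fixed vector $b$, where

$$G:=K(\mathrm{Id}-Q)+Q/K,\qquad e:=h/\sqrt K=G^{1/2}h .$$

Likewise, a velocity has the form $(I,V)=(a-r/K,\ a/K-r)$, with $a$ supported on the flat coordinates and $r$ on the steep ones. By (B.2), $r=Ga-e$. Thus each word solves (A.1) at its time $\tau$, and $a$ is the tangent there.

**Separation.** Consider two words that differ at digit $j$, with values $t\ne t'$. Let $(a,r)$ and $(a',r')$ be their tangents and companions, restricted to this digit. Let $\Delta$ denote the difference between the unscaled states $t'$ and $t$ of Lemma B.1.

By (B.3) and $\Delta\pi_l\Delta s_l\le0$,

$$\|\Delta\pi\|^2+\|\Delta s\|^2\le K\langle\Delta I,\Delta V\rangle=K(\Delta T)^2 .$$

Pair these differences with the velocity $(I,V)$ of the first word. The definition of $\mathcal M$ gives

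$$(i_j-u_j)\Delta T=\langle I,\Delta V\rangle-\langle\Delta I,V\rangle=(1-K^{-2})\{\langle r,\Delta\pi\rangle-\langle a,\Delta s\rangle\}.$$

If $a_l\Delta s_l\ne0$, then coordinate $l$ is flat at $t$ and steep at $t'$, so $a'_l=0$. Similarly, $r_l\Delta\pi_l\ne0$ implies $r'_l=0$. Cauchy–Schwarz and (B.1) therefore give, on this digit,

$$\|a-a'\|^2+\|r-r'\|^2\ge\frac2{3K}.$$

Sum over digits and apply (A.2). Words at Hamming distance $d$ have tangents at squared $G$-distance at least $d/(3K^2)$.

A Hamming ball of radius $m/8$ contains at most $2^{0.55m}L^{m/8}\le L^{0.7m}$ words. Greedy selection thus gives at least $L^{0.3m}$ words at pairwise distance at least $m/8$. Their times have the required properties. ∎

### B.3 Proof of Theorem 3

**Embedding in a LASSO path.** Take the instance of Lemma B.3, and put $A:=G^{1/2}/(2\sqrt K)$. Its singular values lie in $[1/(2K),1/2]$. After rescaling $\pi$, $s$ and $b$ by positive constants, (A.1) reads

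$$s=A^\top A\pi+b-\tau A^\top h .$$

Let $P_S$ project on the span of the columns of $A$ in $S$. The original tangent $a$ at $\tau$ satisfies $G^{1/2}a=P_{S(\tau)}h$. These vectors are thus pairwise at Euclidean distance at least $c$ at the times of Lemma B.3.

Put $\lambda_0:=q^{-1/2}$. For small $\delta>0$, define

$$\gamma_l:=1-\langle A_l,h\rangle/\lambda_0-\delta b_l,\qquad n_l:=\big\lceil16+4\langle A_l,h\rangle^2/\lambda_0^2\big\rceil .$$

Then $\gamma_l^2/n_l\le1/2\le1-\|A_l\|^2$, and $\sum_ln_l\le18q$. We can therefore choose vectors $Y_l\in\mathbb R^{25q}$, supported on disjoint sets of sizes $n_l$, with

$$\langle Y_l,\mathbf 1\rangle=\gamma_l,\qquad\|Y_l\|^2=1-\|A_l\|^2 .$$

Define

$$X:=\begin{pmatrix}A&0\\Y&\mathrm{Id}\end{pmatrix},\qquad\bar w:=\begin{pmatrix}h\\2\lambda_0\mathbf 1\end{pmatrix}.$$

The matrix $X$ has $26q$ unit columns, $\|X\|\le3$ and $\|X^{-1}\|\le5K$. Hence $\Sigma:=X^\top X$ has condition number at most $225K^2$. The LASSO path with Gram matrix $\Sigma$ and $\pi^0=X^{-1}\bar w$ is that of $\frac12\|\bar w-X\,\cdot\|^2+\lambda\|\cdot\|_1$.

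Let $\tau$ range over a compact interval containing the times of Lemma B.3. Set $1/\lambda=1/\lambda_0+\delta\tau$, and let $\Lambda$ be the resulting interval of penalties. Consider the coefficient vector

$$\lambda\big(\delta\pi(\tau),\ (2\lambda_0/\lambda-1)\mathbf 1-\delta Y\pi(\tau)\big).$$

For small $\delta$, its second block is strictly positive. Its residual, divided by $\lambda$, is $(h/\lambda-\delta A\pi(\tau),\ \mathbf 1)$. The inner product of this vector with each of the last $25q$ columns is $1$. With column $l\le q$ it is $1-\delta s_l(\tau)\in(-1,1]$.

The LASSO optimality conditions therefore hold. The selected set consists of $S(\tau)$ and the last $25q$ columns, and the refitted vector is

$$\big(P_{S(\tau)}h,\ 2\lambda_0\mathbf 1\big).$$

Its second block has norm $10$, so its squared norm lies in $[100,101]$. Thus $\Gamma<1.01$, and the normalized vectors remain pairwise at distance at least $c$. For small $\delta$, the endpoints of $\Lambda$ have ratio at most $1.01$.

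Since $\pi+s>0$ at the times of Lemma B.3, the selected sets at the corresponding penalties persist on a neighborhood of $\bar w$. The last $25q$ columns also remain selected throughout $\Lambda$. The conclusions therefore hold on an open set of $\pi^0$.

Sudakov's inequality (Vershynin, 2018, Chapter 7) states that $\mathbb E\max_\theta\langle g,\theta\rangle\ge c\,\epsilon\sqrt{\log N}$ for $N$ points at pairwise distance at least $\epsilon$. With Gaussian concentration, it gives $c_{1/2}(\Pi)\ge cK\sqrt\ell-C$. We always have $c_{1/2}\ge0.67$, so

$$c_{1/2}(\Pi)\ge cK\sqrt\ell .$$

**Choice of parameters.** The construction uses at most $C_1K^24^\ell$ columns. It can be padded to $p$ columns with orthonormal columns that are orthogonal to the others and to the response.

If $\min\{\kappa,p\}$ exceeds a large constant, take

$$K^2=\frac{\min\{\kappa,p\}}{\max\{225,16C_1\}},\qquad\ell=\Big\lfloor\min\Big\{\frac K4,\ \log_4\frac p{C_1K^2}\Big\}\Big\rfloor .$$

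Then $\ell\ge1$ and $K^2\ell\ge c\,\mathcal D(\kappa,p)$.

Otherwise $\mathcal D(\kappa,p)\le C$. In that case take $\Sigma=\mathrm{Id}$ and penalties small enough to select every column. ∎

## Appendix C: Proofs of the Propositions

**Proof of Proposition 1.** Part (i) holds because $\xi$ and $\varepsilon$ are independent. For part (ii), write $\varepsilon/\sigma_\varepsilon=\rho v/\sigma_v+\sqrt{1-\rho^2}\,g$ with $g$ independent of $x$.

For part (iii), the family $\{E_\lambda(w):\lambda\in\Lambda\}$ depends on $w$ only through $Z^\top w/n$. It takes finitely many values, each on a semialgebraic set. The boundaries of these sets are null, so the family is locally constant almost everywhere.

Since $Z^\top v/n\to_p0$, for almost every $\pi^0$ the families for $x$ and $\Pi$ agree with probability tending to one. For each nonempty set $E$ in the family, $\|P_E\Pi\|$ is of order $\sqrt n$, while $\|P_Ev\|$ and $\|P_E\varepsilon\|$ are $O_p(1)$. The corresponding directions, and their inner products with $\varepsilon$, thus differ by $O_p(n^{-1/2})$.

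The law of $\max_\Lambda|\langle g,\theta_\lambda(\Pi)\rangle|$ does not depend on $n$. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Both claims follow. ∎

**Proof of Proposition 2.** Put $\omega_\lambda:=\widehat\Pi_\lambda/\langle w,\widehat\Pi_\lambda\rangle$ and $b_\lambda:=\|\widehat\pi_\lambda\|_1/\langle w,\widehat\Pi_\lambda\rangle$. Label two penalties so that $b_\mu\le b_\lambda$. The optimality conditions at $\lambda$ give

$$\langle\widehat\Pi_\lambda,\omega_\mu\rangle=1-\langle w-\widehat\Pi_\lambda,\omega_\mu\rangle\ge1-n\lambda b_\mu\ge1-n\lambda b_\lambda=\langle\widehat\Pi_\lambda,\omega_\lambda\rangle .$$

Thus $\langle\omega_\lambda,\omega_\mu\rangle\ge\|\omega_\lambda\|^2$, and the cosine between the two fits is at least $\|\omega_\lambda\|/\|\omega_\mu\|$. The squared distance between their directions is then at most $2\log(\|\omega_\mu\|/\|\omega_\lambda\|)$.

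The standard error is $\sigma_\varepsilon\|\omega_\lambda\|$, so $N(\delta)\le1+2\delta^{-2}\log\widehat\Gamma$. Apply (A.8). ∎

## References

Armstrong, T. B. and M. Kolesár (2018). A simple adjustment for bandwidth snooping. *Review of Economic Studies* 85, 732–765.

Bachoc, F., G. Blanchard and P. Neuvial (2018). On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics* 12, 3736–3757.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81, 608–650.

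Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Bi, N., H. Kang and J. Taylor (2020). Inferring treatment effects after testing instrument strength in linear models. arXiv:2003.06723.

Enflo, P. (1972). Banach spaces which can be given an equivalent uniformly convex norm. *Israel Journal of Mathematics* 13, 281–288.

Gärtner, B., M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 168–195.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.

Ma, Y., M. Navjeevan and B. Salahub (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.

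Mairal, J. and B. Yu (2012). Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Meinshausen, N. (2007). Relaxed Lasso. *Computational Statistics & Data Analysis* 52, 374–393.

Minty, G. J. (1960). Monotone networks. *Proceedings of the Royal Society A* 257, 194–212.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Tellegen, B. D. H. (1952). A general network theorem, with applications. *Philips Research Reports* 7, 259–269.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40, 1198–1232.

van Bokhoven, W. M. G. (1981). *Piecewise-Linear Modelling and Analysis*. Ph.D. thesis, Eindhoven University of Technology.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
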